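# The Price of Unmatched Uncertainty: A Square-Root Law for Sampled Adaptive LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of starting adaptive LQR without a stabilizing controller when the plant evolves in continuous time and is sampled with period $h$. In discrete time, this cost is exponential in the state dimension $n$. Under matched uncertainty, fast sampling makes it polynomial. We show that for general stabilizable plants with polynomially bounded optimal cost, it is $\exp(\tilde\Theta(\sqrt n+nh))$. The upper bound is attained by an algorithm that solves logarithmically many least-squares problems and Riccati equations. It needs no matching condition, controllability or eigenvalue gap, and its subsequent regret is $O(\sqrt T)$ with a polynomial coefficient. The lower bound holds for every randomized controller and every sampling period, however short. Faster sampling therefore helps until $h\approx n^{-1/2}$ and, up to logarithmic factors in the exponent, no further.

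## 1 Introduction

Most finite-time guarantees for adaptive LQR begin with a gain that already stabilizes the plant (Dean et al., 2018; Mania et al., 2019; Simchowitz and Foster, 2020). Without one, every controller can be forced to pay a cost exponential in the state dimension (Chen and Hazan, 2021). Fisher and Annaswamy (2025) dispense with the initial gain by assuming that the uncertainty is matched. They motivate this assumption through physical plants sampled with a short period, and they ask whether it can be eliminated.

The hard plants of Chen and Hazan are not rapidly sampled, since their states grow by a large factor between observations. Three questions therefore remain for a sampled plant with no matching structure:

1. Does fast sampling remove the exponential transient?
2. If so, does the transient become polynomial, as it does under matching?
3. Can the best transient be attained without non-convex optimization?

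The answers are yes, no, and yes. Call $\Gamma$ the *start-up cost* in a regret bound of the form $\Gamma+\mathrm{poly}\cdot\sqrt T$. When the optimal cost and the sampling rate are bounded by sufficiently large powers of $n$, we prove that the best achievable start-up cost satisfies

$$
c\,(\sqrt n+nh)\;\le\;\ln\Gamma\;\le\;C\,(\sqrt n\,\ln^{3/2}n+nh). \tag{1}
$$

### 1.1 Problem statement

The plant is

$$
dx(s)=(Ax(s)+Bu(s))\,ds+dw(s),\qquad x(0)=0, \tag{2}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $m\le n$, and $w$ is a standard Brownian motion. Both $A$ and $B$ are unknown.

Fix $h\in(0,1]$. The controller observes $x_t=x(th)$ and holds an input $u_t$ on $[th,(t+1)h)$. This input may depend on $x_0,\dots,x_t$ and on private randomness. With $z_t=(x_t,u_t)$,

$$
x_{t+1}=\Theta z_t+w_{t+1},\qquad \Theta=[F,G],\quad F=e^{hA},\quad G=\int_0^h e^{sA}B\,ds. \tag{3}
$$

**Assumption 1 (Scale).** $\|A\|\le1$ and $\|B\|\le 1$.

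Thus $h$ is measured relative to the fastest open-loop time constant. It follows that $\|F\|\le e^h$, $\|G\|\le2$ and $\|\Theta\|\le4$. The $w_t$ are i.i.d. Gaussian, with covariance $e^{-2}hI\preceq\Sigma_w\preceq e^2hI$.

**Assumption 2 (Stabilizability).** The Riccati solution $P_*=\mathrm{dare}(F,G,I,I)$ exists, and $h\|P_*\|\le\kappa$ for a known $\kappa\ge2$.

**Remark 1.** Assumption 2 says only that the plant can be regulated at moderate cost when it is known. Suppose the continuous-time Riccati solution $P$ has norm at most $\kappa/2$, and put $K=-B^\top P$. Then

$$(F+GK)^\top P(F+GK)-P=-h(I+K^\top K)+O(h^2\kappa^3),$$

so Assumption 2 holds whenever $h\le c\kappa^{-3}$.

With $J_*=\mathrm{Tr}(P_*\Sigma_w)\le e^2n\kappa$, define

$$
\mathrm{Cost}(T)=h\sum_{t<T}\|z_t\|^2,\qquad \mathrm{Regret}(T)=\mathrm{Cost}(T)-hTJ_* .
$$

### 1.2 Organization of the paper

Section 2 collects preliminary facts. Section 3 shows what a short experiment reveals and how to design a gain from it. Sections 4 and 5 present the algorithm and its guarantees, and Section 6 gives the lower bound. Related work and open questions follow. Proofs are in the appendices.

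### 1.3 Notation

Unmarked norms are Euclidean or operator norms. For a failure probability $\delta\in(0,1/2]$, set

$$
p=\kappa/h,\qquad D=np/\delta,\qquad \Lambda=\lceil\ln D\rceil,\qquad d=n+m+\Lambda .
$$

We write $\mathrm{poly}$ for a quantity bounded by an absolute power of $D$. The design constants $c_1,c_2$ are absolute, and are chosen sufficiently large in that order.

## 2 Preliminaries

### 2.1 Discounted LQR and admissible gains

For $\rho\ge1$, let $P_\rho$ and $K_\rho$ be the Riccati solution and optimal gain of $(F/\rho,G/\rho)$ with identity weights. Put $F_\rho=(F+GK_\rho)/\rho$ and $K_*=K_1$. Applying $K_*$ to the scaled pair shows that $P_\rho\preceq P_*$. The identity $P_\rho=I+K_\rho^\top K_\rho+F_\rho^\top P_\rho F_\rho$ then gives

$$
I\preceq P_\rho\preceq pI,\qquad \|K_\rho\|\le\sqrt p,\qquad \|F_\rho^t\|\le\sqrt p\,e^{-t/(2p)}. \tag{4}
$$

**Definition 1.** Let $M=c_1p^5$. A gain $K$ is *$\rho$-admissible* if $\|K\|\le M$ and $\sum_{t\ge0}\rho^{-t}\|(F+GK)^t\|\le M$.

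In particular, a $1$-admissible gain is stabilizing. Under $u=Kx+r$, the transfer function from $r$ to $z$ is

$$
\Psi_K(\zeta)=\begin{bmatrix}0\\ I\end{bmatrix}+\begin{bmatrix}I\\K\end{bmatrix}(\zeta I-F-GK)^{-1}G=\sum_{t\ge0}\Psi_{K,t}\,\zeta^{-t}.
$$

If $K$ is $\rho$-admissible, then $\sum_t\rho^{-t}\|\Psi_{K,t}\|\le5M^2$. Every $z=(x,u)$ with $\zeta x=Fx+Gu$ satisfies $z=\Psi_K(\zeta)(u-Kx)$. Hence, for two gains and $\zeta$ outside both closed-loop spectra,

$$
\Psi_{K'}(\zeta)=\Psi_K(\zeta)\,[-K,\;I]\,\Psi_{K'}(\zeta). \tag{5}
$$

### 2.2 Analytic functions and matrix martingales

**Proposition 1 (see Ahlfors, 1979).**

(i) *(Poisson–Jensen.)* Let $f$ be analytic with $|f|\le M_1$ on the open unit disk. For $b>0$, put $\psi(\omega)=\ln(M_1/|f(e^{-b+i\omega})|)$. For every $\omega_0$,

$$
\frac1{2\pi}\int_0^{2\pi}\frac{\sinh b}{\cosh b-\cos\omega}\,\psi(\omega_0+\omega)\,d\omega\le\ln\frac{M_1}{|f(e^{-2b+i\omega_0})|}.
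$$

(ii) *(Three circles.)* If $f$ is analytic on an annulus, then $\ln\max_{|\zeta|=r}|f(\zeta)|$ is convex in $\ln r$.

**Proposition 2 (adapted from Tropp, 2011).** Let $g_k$ be finitely many standard real Gaussians, each independent of the past. Let $A_k\in\mathbb C^{L\times L}$ be predictable. Then

$$
\mathbb P\Big[\big\|\textstyle\sum g_kA_k\big\|\ge a\ \text{ and }\ \max\{\|\sum A_kA_k^*\|,\|\sum A_k^*A_k\|\}\le v\Big]\le2L\,e^{-a^2/(2v)}.
$$

This is Tropp's master tail bound for adapted sequences, applied to Hermitian dilations $\bar A_k$ with $\mathbb E\,e^{\theta g\bar A}=e^{\theta^2\bar A^2/2}$.

## 3 Control design from a partially identified model

### 3.1 What a short experiment reveals

For $b\in[1/(4p),4]$, define

$$
S=\sqrt{d\Lambda}+bd,\qquad N=\lceil c_2S/b\rceil,\qquad \epsilon=e^{-c_2S}. \tag{6}
$$

Note that $\Lambda\le S\le5d$. The following result, proven in Appendix A.1, shows that a direction missed by $N$ steps of white excitation is nearly unreachable on the time scale $1/b$.

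**Proposition 3.** Fix $c\ge1$, and let $c_2$ be sufficiently large in terms of $c$ and $c_1$. Let $K$ be $\rho$-admissible, and let $r_t\sim\mathcal N(0,I_m)$ be independent. Let $Z^\circ$ have columns $\sum_{i=0}^t\rho^{-i}\Psi_{K,i}r_{t-i}$ for $0\le t<N$. With probability at least $1-D^{-3}$, we have $\|Z^\circ\|\le1/\epsilon$ and, for every real unit vector $\theta$,

$$
\|\theta^\top Z^\circ\|\le2\epsilon\quad\Longrightarrow\quad\max_{|\zeta|=\rho e^{2b}}\|\theta^\top\Psi_K(\zeta)\|\le D^{-c}.
$$

The square root in (6) comes from a trade-off. A frequency band of width $\Omega$ supplies $d$ independent measurements in about $d/\Omega$ steps. Meanwhile, a state with growth rate $b$ increases by $\exp(bd/\Omega)$. A wider band is faster, but the plant may attenuate it. The Poisson–Jensen inequality limits this attenuation to $\exp(O(\Lambda\Omega/b))$ on half of the band. The two exponents balance at $\sqrt{d\Lambda}$. The term $bd$ arises because sampling imposes $\Omega\le2\pi$.

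### 3.2 Gain design

A model identified only in some directions need not be stabilizable. We therefore add a fictitious input $\nu$, and we penalize both this input and the unidentified directions. Given an estimate $\hat\Theta$ and a matrix $U\succeq0$, consider

$$
\min_{u,\nu}\ \sum_{t\ge0}\big(\|z_t\|^2+\mu\,z_t^\top Uz_t+\mu\|\nu_t\|^2\big)\quad\text{s.t.}\quad x_{t+1}=\rho^{-1}\hat\Theta z_t+\nu_t . \tag{7}
$$

This is a fully actuated LQR problem with a positive definite cost, so one Riccati equation solves it. Let $\mathrm{gain}(\hat\Theta,U,\rho,\mu)$ be the $u$-block of its optimal feedback.

Call $z_0$ *covered* if the trajectory $x_{t+1}=\rho^{-1}\Theta z_t$, $u_{t+1}=K_\rho x_{t+1}$ satisfies

$$\sum_{t\ge0}z_t^\top Uz_t\le\mu^{-2}\|z_0\|^2 .$$

The next result is proven in Appendix A.2.

**Proposition 4.** Suppose that $(\hat\Theta-\Theta)^\top(\hat\Theta-\Theta)\preceq U\preceq34I$ and $\mu\ge c_1p^{11}$. Let $\hat K=\mathrm{gain}(\hat\Theta,U,\rho,\mu)$.

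(i) If every $z_0=(0,u)$ is covered, then $\hat K$ is $\rho$-admissible.

(ii) If every $z_0$ is covered, then $\|\hat K-K_\rho\|=O(p^{7/2}/\mu)$.

Part (i) asks for accuracy only along responses to input pulses, yet it controls the whole state. The bound $M$ does not depend on $\mu$, which keeps the constants from compounding across epochs.

## 4 Adaptive LQR algorithm and discussion

**Algorithm 1** (Stabilization by halving the growth rate)

1. **Require:** $\kappa,h,\delta$, and a disturbance bound $W>0$.
2. Set $\sigma=1/(4p)$, $k_*=\lceil\log_2 8\kappa\rceil$, $b_k=2^{k_*-k}\sigma$, $\rho_k=e^{b_k-\sigma}$, and $\hat K_0=0$.
3. **For** $k=0,\dots,k_*-1$, counting time from the start of epoch $k$:
   - Compute $S,N,\epsilon$ from (6) with $b=b_k$. Set $a=\epsilon^{-3}(\|x_0\|+W)$.
   - For $0\le t<N$, apply $u_t=\hat K_kx_t+a\rho_k^t\,r_t$ with fresh $r_t\sim\mathcal N(0,I_m)$.
   - Form $Z$ with columns $z_t/(a\rho_k^t)$ and $Y$ with columns $x_{t+1}/(a\rho_k^t)$.
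   - Let $\Pi$ be the spectral projector of $ZZ^\top$ for the eigenvalues in $[0,\epsilon^2]$.
   - Set $\hat\Theta=Y((I-\Pi)Z)^\dagger$ and $U=32\Pi+2\epsilon^2I$.
   - Set $\hat K_{k+1}=\mathrm{gain}(\hat\Theta,U,\rho_{k+1},c_1p^{11})$.
4. **Return** $\hat K_{k_*}$.

The gain in epoch $k$ need not stabilize the plant. It only holds the growth rate below $\rho_k$. The excitation grows at that same rate, so the normalized data come from a stable system.

Each epoch learns enough to halve $b_k$. The next epoch can then run twice as long for the same growth of the state. At the end, $\rho_{k_*}=1$.

Each epoch needs one singular value decomposition and one Riccati equation. The total number of steps $t_*$ is deterministic, and $ht_*=O(\kappa\sqrt{d\Lambda}+hd\ln\kappa)$.

## 5 Analysis of Algorithm 1

Define

$$
\mathcal E=nh+\sqrt{\Lambda(n+\Lambda)}\,\ln\kappa .
$$

Our first main result is proven in Appendix B.1.

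**Theorem 1.** Consider any system $x_{t+1}=Fx_t+Gu_t+w_{t+1}$ with $m\le n$, $\|F\|\le e^h$ and $\|G\|\le2$ that satisfies Assumption 2. The disturbances may be adversarial, provided they do not depend on the excitation of later epochs. Outside an event of probability $\delta/2$, the following holds. If $\|w_t\|\le W$ for all $t\le t_*$, then Algorithm 1 returns a $1$-admissible gain, and

$$
\max\Big\{\max_{t<t_*}\|z_t\|,\ \|x_{t_*}\|\Big\}\le e^{O(\mathcal E)}(\|x_0\|+W).
$$

For the plant (2), we take $W^2=15nht_*/\delta$. Algorithm 1 is then followed by a standard explore-then-commit stage, which is specified and analyzed in Appendix B.2.

**Theorem 2.** Let the plant (2) satisfy Assumptions 1 and 2. For any given horizon $T$, the resulting controller satisfies, with probability at least $1-\delta$,

$$
\mathrm{Regret}(T)\le e^{O(\mathcal E)}+\mathrm{poly}\cdot\sqrt T .
$$

If $\kappa$, $1/h$ and $1/\delta$ are polynomial in $n$, then $\mathcal E=O(nh+\sqrt n\ln^{3/2}n)$. This is the upper bound in (1).

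## 6 A lower bound for every controller

The following theorem is proven in Appendix C.

**Theorem 3.** There are absolute constants $c,C,n_0>0$ with the following property. For every $n\ge n_0$, every $h\in(0,1]$, and every controller for $n$ states and $n$ inputs, some plant (2) satisfies Assumptions 1 and 2 with $\kappa=n^C$ and has

$$
\mathbb P\Big[\mathrm{Cost}(\lceil n/h\rceil)\ge e^{c(\sqrt n+nh)}\Big]\ge\tfrac34 .
$$

For every $h$, the bound $e^{c\sqrt n}$ holds even if $B$ is known and has at most $\sqrt n$ nonzero columns.

At $T=\lceil n/h\rceil$, the benchmark $hTJ_*$ is polynomial in $n$. Theorem 3 therefore gives the lower bound in (1).

In the hard plant, $L\asymp\sqrt n$ inputs pass through known chains of length $L$. An unknown matrix couples their outputs to $L^2$ unstable modes. The chains filter out fast probing, so a controller with input energy below $e^L$ explores only a constant number of new directions per unit time. Stabilization requires nearly $L^2$ directions. The unstable modes grow at rate about $1/L$, so they gain a factor $e^{\Omega(L)}$ in the meantime.

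**Remark 2 (The value of matching).** Suppose that $A=A_m-B_m\Theta_A$ and $B=B_m\Theta_B$, with $(A_m,B_m)$ known and $A_m$ Hurwitz. Suppose also that $\|\Theta_A\|\le a$ and $\Theta_B+\Theta_B^\top\succeq2bI$. Let $A_m^\top P+PA_m=-I$ and $y=B_m^\top Px$. Without noise, the classical high-gain law $u=-(a^2/b)y$ (cf. Leitmann, 1979) gives

$$
\tfrac{d}{ds}x^\top Px\le-\|x\|^2+2a\|y\|\|x\|-2a^2\|y\|^2\le-\tfrac12\|x\|^2 .
$$

As in Remark 1, this survives polynomially fast sampling, so the transient is polynomial in the problem data. Theorems 1–3 show that the matching condition can be eliminated, and that doing so raises this transient to $\exp(\tilde\Theta(\sqrt n))$.

## 7 Related work

#### Stabilization on a single trajectory

The guarantees of Abbasi-Yadkori and Szepesvári (2011), Chen and Hazan (2021) and Lale et al. (2022) contain terms exponential in the dimension. Hu et al. (2022) and Zhang et al. (2024) obtain bounds exponential in the number of unstable modes, under spectral assumptions. That number may be of order $n$ here.

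Hafshejani and Faradonbeh (2026) study the probability of stabilizing a continuous-time plant from data. Peregudin and Dinh (2026) study the duration of experiments that certify robust stabilization. To our knowledge, no earlier work proves a subexponential start-up cost for all rapidly sampled plants satisfying Assumptions 1 and 2.

#### Lower bounds

Chen and Hazan (2021) reduce discrete-time control to matrix–vector queries, following Braverman et al. (2020). Our $e^{cnh}$ bound adapts their argument. Counting samples gives nothing as $h\to0$, so the $e^{c\sqrt n}$ bound instead limits the information rate through the plant itself. The hardness results of Tsiamis et al. (2022) use plants that are exponentially difficult to excite or control. Ours have polynomial optimal cost.

#### Techniques

Several ingredients have precedents. Gradually removing a discount is due to Lamperski (2020) and Perdomo et al. (2021), and growing probing signals appear in Chen and Hazan (2021). The fictitious input in (7) is that of Abeille and Lazaric (2020), who reward uncertainty where we penalize it. The penalty resembles regularized data-driven LQR (Dörfler et al., 2023).

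Small-ball and covering arguments for dynamical data appear in Simchowitz et al. (2018) and Tu et al. (2024). Poisson integrals are a classical source of feedback limitations (Freudenberg and Looze, 1985). Here one is used to guarantee excitation.

## 8 Future work

**The logarithmic gap.** The two sides of (1) agree up to a constant when $h\ge n^{-1/2}\ln^{3/2}n$. For faster sampling they can differ by a factor $\ln^{3/2}n$. We have not optimized the exponent $C$ in Theorem 3.

**Stability without exploration.** Unlike the controller of Fisher and Annaswamy (2025), Algorithm 1 relies on large exploratory inputs. We do not know whether a deterministic feedback law with no injected signal can attain (1).

**Output feedback.** The lower bound applies to output feedback as well. The upper bound uses the full state.

## 9 Conclusions

For stabilizable plants with polynomial optimal cost, adaptive LQR without an initial gain has start-up cost $\exp(\tilde\Theta(\sqrt n+nh))$. Least squares and Riccati equations suffice to attain it. The term $nh$ is caused by sampling and can be removed by sampling faster. The term $\sqrt n$ is caused by unmatched uncertainty, and no sampling rate removes it.

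## Appendix A

This appendix proves the two results of Section 3.

### A.1 Proof of Proposition 3

In this proof, implied constants and $C_1,C_2$ may depend on $c$ and $c_1$, but not on $c_2$. Put $M_1=5M^2$. Call a unit vector $\theta$ *visible* if $\max_{|\zeta|=\rho e^{2b}}\|\theta^\top\Psi_K(\zeta)\|>D^{-c}$.

Fix a visible $\theta$. Some entry $f(\lambda)=\sum_tf_t\lambda^t$ of $\theta^\top\Psi_K(\rho/\lambda)$ satisfies, for some $\omega_0$,

$$
\textstyle\sum_t|f_t|\le M_1,\qquad |f(e^{-2b+i\omega_0})|\ge D^{-c}/\sqrt m .
$$

**Step 1: many frequencies are not too attenuated.** Let

$$
N'=\max\{4d,\lceil\sqrt{d\Lambda}/b\rceil\},\qquad \Omega=8\pi d/N'\le2\pi .
$$

Then $bN'\le5S$, $b/\Omega\le1$ and $\Omega/b\le8\pi\sqrt{d/\Lambda}$.

For $b\le4$, the kernel in Proposition 1(i) is at least $b/(2b^2+2\omega^2)$. Since $\psi\ge0$, the mean of $\psi$ on $[\omega_0,\omega_0+\Omega]$ is

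$$O\big(\Lambda(b/\Omega+\Omega/b)\big)=O(S).$$

Averaging over offsets gives a grid of $4d$ points in this arc, with spacing $2\pi/N'$, on which $\psi$ has mean $O(S)$. By Markov's inequality, there are $2d$ points $\lambda_j=e^{-b+i\omega_j}$, with $\omega_j$ in the grid, such that $|f(\lambda_j)|\ge e^{-C_1S}$.

**Step 2: singular values.** Let $\mathsf T=(f_{t-l})_{0\le t,l<N}$ be the lower triangular Toeplitz matrix of $f$, and let $v_j=(\lambda_j^t)_{t<N}$. Then

$$
\big|(\mathsf T^\top v_j)_l-f(\lambda_j)\lambda_j^l\big|\le M_1e^{-bN}.
$$

For large $c_2$ we have $N\ge N'$. The vectors $(e^{i\omega_jl})_{l<N'}$ are orthogonal. Keeping only the first $N'$ coordinates therefore gives, for $\beta\in\mathbb C^{2d}$ and large $c_2$,

$$
\Big\|\mathsf T^\top\sum_j\beta_jv_j\Big\|\ge\sqrt{N'}\big(e^{-bN'-C_1S}-\sqrt{2d}\,M_1e^{-bN}\big)\|\beta\|\ge\tfrac12e^{-(5+C_1)S}\|\beta\| .
$$

Also $\|\sum_j\beta_jv_j\|\le\sqrt{2d/(1-e^{-2b})}\,\|\beta\|\le\mathrm{poly}\,\|\beta\|$. By the min–max principle, $\mathsf T$ has $2d$ singular values of size at least $e^{-C_2S}$.

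**Step 3: a small-ball bound.** Condition on all input coordinates except the one defining $f$. Then $(\theta^\top Z^\circ)^\top=\mathsf Tg+y$, where $g$ is standard Gaussian and $y$ is fixed. Projecting onto the leading $2d$ left singular vectors gives

$$
\mathbb P\big[\|\theta^\top Z^\circ\|\le3\epsilon\big]\le(3\epsilon e^{C_2S})^{2d}.
$$

**Step 4: all visible directions.** Put $R=M_1\sqrt{2D^3Nm}\le\sqrt{c_2}\,e^{O(S)}$. Young's and Markov's inequalities give $\|Z^\circ\|\le R$, except with probability $D^{-3}/2$. For large $c_2$ we have $R\le1/\epsilon$.

The visible set has an $(\epsilon/R)$-net consisting of at most $(3R/\epsilon)^d$ visible vectors. If $\|Z^\circ\|\le R$ and some visible $\theta$ has $\|\theta^\top Z^\circ\|\le2\epsilon$, then some net point $\theta'$ has $\|\theta'^\top Z^\circ\|\le3\epsilon$. For large $c_2$, this has probability at most

$$
(27R\epsilon e^{2C_2S})^d\le e^{-4d}\le D^{-3}/2. \qquad\blacksquare
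$$

### A.2 Proof of Proposition 4

Replace $\Theta=[F,G]$ and $\hat\Theta$ by their quotients by $\rho$, and put $\Delta=\hat\Theta-\Theta$. Since $\rho\ge1$, we still have $\Delta^\top\Delta\preceq U$ and $\|\Theta\|\le4$. Hence $\|\hat\Theta\|\le10$. Implied constants below do not depend on $c_1$.

Let $z^\top Hz$ be the optimal value of (7) when $z_0=z$ is prescribed. Then $\hat K=-H_{uu}^{-1}H_{ux}$. The choice $\nu_0=-\hat\Theta z$ shows that

$$I\preceq H\preceq135\mu I.$$

The corresponding matrix of the true problem is $H^\circ=I+\Theta^\top P_\rho\Theta\preceq17pI$. Write $\ell_t$ for the stage cost in (7).

**Step 1: a lower bound on $H$.** Along an optimal trajectory of (7), we have $x_{t+1}=\Theta z_t+e_t$ with $e_t=\Delta z_t+\nu_t$. Thus $\ell_t\ge\|z_t\|^2+\frac\mu2\|e_t\|^2$.

Put $\vartheta=32p^2/\mu$. Since $z_{t+1}^\top H^\circ z_{t+1}\ge x_{t+1}^\top P_\rho x_{t+1}$,

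$$
z_t^\top H^\circ z_t-z_{t+1}^\top H^\circ z_{t+1}\le\|z_t\|^2+8p\|z_t\|\|e_t\|\le(1+\vartheta)\ell_t .
$$

Summing over $t$ shows that $E:=H-H^\circ/(1+\vartheta)\succeq0$.

**Step 2: covered initial conditions.** Let $z_0$ be covered. Its true optimal trajectory is feasible for (7) with $\nu_t=-\Delta z_t$, and it costs at most $z_0^\top H^\circ z_0+2\|z_0\|^2/\mu$.

The Bellman inequality and $H_{uu}\succeq I$ give

$$
z_t^\top Hz_t\le\ell_t+z_{t+1}^\top Hz_{t+1}-\|u_{t+1}-\hat Kx_{t+1}\|^2 .
$$

Summing and comparing the two bounds,

$$
z_0^\top Ez_0+\sum_{t\ge1}\|(K_\rho-\hat K)x_t\|^2\le\Big(17p\vartheta+\frac2\mu\Big)\|z_0\|^2\le\frac{546p^3}{\mu}\|z_0\|^2. \tag{8}
$$

**Step 3: size of the gain.** Since $H^\circ_{uu}K_\rho+H^\circ_{ux}=0$,

$$
K_\rho-\hat K=H_{uu}^{-1}(E_{uu}K_\rho+E_{ux}).
$$

If every $z_0$ is covered, then $\|E\|\le546p^3/\mu$. This proves (ii).

Under the hypothesis of (i), the same bound holds for $\|E_{uu}\|$. Because $0\preceq E\preceq135\mu I$,

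$$\|E_{ux}\|^2\le\|E_{uu}\|\,\|E_{xx}\|=O(p^3).$$

Hence $\|\hat K-K_\rho\|=O(p^{3/2})$, independently of $\mu$.

**Step 4: small gain.** Put $L_t=(\hat K-K_\rho)F_\rho^tG$. By (8), $\|L_t\|=O(p^{3/2}\mu^{-1/2})$. By (4) and Step 3, $\|L_t\|=O(p^2e^{-t/(2p)})$. Taking geometric means gives, for large $c_1$,

$$
\textstyle\sum_t\|L_t\|=O(p^{11/4}\mu^{-1/4})\le\frac12 .
$$

Let $X_t=(F+G\hat K)^t$ and $V_t=(\hat K-K_\rho)X_t$. Then

$$
X_t=F_\rho^t+\sum_{i<t}F_\rho^{t-1-i}GV_i,\qquad V_t=(\hat K-K_\rho)F_\rho^t+\sum_{i<t}L_{t-1-i}V_i .
$$

Since $\sum_t\|F_\rho^t\|=O(p^{3/2})$, the second identity bounds every partial sum of $\|V_t\|$ by $O(p^3)$. The first then gives $\sum_t\|X_t\|=O(p^{9/2})$. For large $c_1$, both this sum and $\|\hat K\|$ are at most $M$. $\blacksquare$

## Appendix B

This appendix analyzes Algorithm 1.

### B.1 Proof of Theorem 1

We have $b_0\in[2h,4h)$ and $\sigma\le h/8$. Hence $\sum_t\rho_0^{-t}\|F^t\|\le3/h$, and $\hat K_0=0$ is $\rho_0$-admissible.

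The excitation of epoch $k$ is independent of $\hat K_k$. Outside an event of probability $k_*D^{-3}\le\delta/2$, the conclusion of Proposition 3 therefore holds in every epoch whose gain is $\rho_k$-admissible. The constant $c$ is chosen below.

We work outside this event and argue by induction. Suppose $\hat K_k$ is $\rho_k$-admissible. Write $b=b_k$, $\rho=\rho_k$, $\rho'=\rho_{k+1}$ and $\mu=c_1p^{11}$.

**Estimation.** The initial state and the disturbances contribute at most $2M^2\epsilon^3$ to each column of $Z$. Thus $\|Z-Z^\circ\|\le2M^2\sqrt N\epsilon^3\le\epsilon$ for large $c_2$.

Also $Y=\Theta Z+\mathcal W$ with $\|\mathcal W\|\le\sqrt N\epsilon^3$. Therefore

$$
\hat\Theta-\Theta=-\Theta\Pi+\mathcal W((I-\Pi)Z)^\dagger ,
$$

and the last term has norm at most $\sqrt N\epsilon^2\le\epsilon$. It follows that $(\hat\Theta-\Theta)^\top(\hat\Theta-\Theta)\preceq U\preceq34I$.

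**Extrapolation to the next rate.** Let $\theta$ be a unit vector in the range of $\Pi$. Then $\|\theta^\top Z^\circ\|\le2\epsilon$. Proposition 3 and (5) give

$$
\|\theta^\top\Psi_{K_*}(\zeta)\|\le D^{-c}\,\mathrm{poly}\qquad\text{on }|\zeta|=e^{3b-\sigma}.
$$

By (4), $\Psi_{K_*}$ is analytic for $|\zeta|>e^{-2\sigma}$ and bounded by $\mathrm{poly}$ for $|\zeta|\ge e^{-\sigma}$.

The number $\ln\rho'=b/2-\sigma$ lies one sixth of the way from $-\sigma$ to $3b-\sigma$. Apply Proposition 1(ii) entrywise, and then (5) again, to obtain

$$
\|\theta^\top\Psi_{K_{\rho'}}(\zeta)\|\le D^{-c/6}\,\mathrm{poly}\qquad\text{on }|\zeta|=\rho' .
$$

These polynomial factors do not depend on $c$ or $c_2$.

The optimal trajectory of $\Theta/\rho'$ from $(0,u)$ is $z_t=(\rho')^{-t}\Psi_{K_{\rho'},t}u$. Use Parseval's identity and sum over an orthonormal basis of the range of $\Pi$. This gives

$$
\sum_tz_t^\top Uz_t\le\big(D^{-c/3}\,\mathrm{poly}+34p\epsilon^2\big)\|u\|^2\le\mu^{-2}\|u\|^2,
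$$

once $c$ and then $c_2$ are large. By Proposition 4(i), $\hat K_{k+1}$ is $\rho'$-admissible. This completes the induction.

**Size of the signals.** During epoch $k$, we have $\|z_t\|\le ae^{bN}\|Z\|$ and $\|Z\|\le2/\epsilon$. Also $\|x_N\|\le4\|z_{N-1}\|+W$. Thus all $\|z_t\|$ in the epoch, and $\|x_N\|+W$, are at most $e^{O(S)}$ times the initial value of $\|x\|+W$.

The values of $S$ over all epochs sum to at most $k_*\sqrt{d\Lambda}+8hd=O(\mathcal E)$. $\blacksquare$

### B.2 Proof of Theorem 2

By Markov's inequality, $\sum_{t\le t_*}\|w_t\|^2\le W^2$ except with probability $\delta/2$. The failure probability in B.1 is in fact at most $k_*D^{-3}\le\delta/4$, since $k_*\le3p$ and $D\ge4$.

Condition on a successful history up to $t_*$. We then have a $1$-admissible gain $K$ and a known bound $\|x_{t_*}\|\le\Gamma_0=e^{O(\mathcal E)}$. The controller continues in three phases, truncated at time $T$.

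**Decay.** Apply $u=Kx$. Admissibility gives $\|(F+GK)^i\|\le1/2$ for some $1\le i\le\lceil2M\rceil$. After $\lceil2M\rceil\lceil\log_2(M\Gamma_0)\rceil\le\mathrm{poly}$ steps, the free response therefore has norm at most one.

**Identification.** Apply $u_t=Kx_t+r_t$, with $r_t\sim\mathcal N(0,I_m)$, for $N_1=\lceil D^{c_3}\sqrt T\rceil$ steps. Here $c_3$ is a large absolute constant. In this phase $z_t$ is Gaussian, with $\mathbb E\|z_t\|^4\le\mathrm{poly}$.

Write $z_t=\bar z_t+e_t$, where $\bar z_t$ is predictable and $e_t=(w_t,Kw_t+r_t)$. The $e_t$ are i.i.d. with covariance $\Sigma_e\succeq I/\mathrm{poly}$, and

$$
\sum z_tz_t^\top\succeq N_1\Sigma_e+\sum\big(\bar z_te_t^\top+e_t\bar z_t^\top+e_te_t^\top-\Sigma_e\big).
$$

The last sum and $\sum w_{t+1}z_t^\top$ are martingales with second moments at most $N_1\,\mathrm{poly}$. By Chebyshev's inequality, except with probability $\delta/8$, the least-squares estimate satisfies

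$$\|\hat\Theta-\Theta\|\le\epsilon_1:=D^{c_4}/\sqrt{N_1}.$$

The absolute constant $c_4$ does not depend on $c_3$.

**Commitment.** Put $\mu=(17p\epsilon_1^2)^{-1/2}$, which exceeds $c_1p^{11}$ for large $c_3$. Apply $\hat K=\mathrm{gain}(\hat\Theta,\epsilon_1^2I,1,\mu)$. Every $z_0$ is covered. By Proposition 4, $\hat K$ is $1$-admissible and $\|\hat K-K_*\|^2\le\mathrm{poly}/\sqrt T$.

The cost before commitment has conditional expectation at most $\mathrm{poly}\cdot(\Gamma_0^2+\sqrt T)$. After commitment, on the event that identification succeeded, $z_t$ has polynomial second moments. The Riccati equation gives

$$
\begin{aligned}
\|z_t\|^2-J_*={}&x_t^\top P_*x_t-x_{t+1}^\top P_*x_{t+1}+\big\|(I+G^\top P_*G)^{1/2}(\hat K-K_*)x_t\big\|^2\\
&+\big(2w_{t+1}^\top P_*\Theta z_t+w_{t+1}^\top P_*w_{t+1}-J_*\big).
\end{aligned}
$$

The first difference telescopes. The next term has expected sum at most $\mathrm{poly}\cdot\sqrt T$. The last is a martingale difference with polynomial second moment. Markov's and Chebyshev's inequalities, with total failure probability $\delta/8$, complete the proof. $\blacksquare$

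## Appendix C

This appendix proves Theorem 3. Sections C.1–C.3 give the bound $e^{c\sqrt n}$ for every $h$. Section C.4 gives $e^{cnh}$ for $h\ge n^{-1/2}$. Together they imply the theorem.

### C.1 The hard plants

Let $L=\lfloor\sqrt{n/6}\rfloor$. We construct a complex plant with $3L^2$ states and $L$ inputs, and identify $\mathbb C$ with $\mathbb R^2$. The remaining real states obey $dx=-x\,ds+dw$ and are treated as part of the controller's randomness. The remaining inputs have no effect. All asymptotic statements are for $L\to\infty$, uniformly in $h$ and in the controller.

Choose a multiple $\tau$ of $h$ in $[26L,27L]$. For $1\le j\le L$, put

$$
\alpha=\frac{\ln L}{L},\qquad\omega_j=\frac{2\pi j}{\tau}\le\frac14,\qquad\lambda_j=\alpha+i\omega_j .
$$

**Lemma 1.** There are matrices $A_0,B_0,C_0$, with $2L^2$ states, $L$ inputs and $L^2$ outputs, such that:

(i) $\|A_0\|\le3/4$, $\|B_0\|=1$, $\|C_0\|\le L^{O(1)}$, and $\|e^{sA_0}\|\le(1+s)e^{-\alpha s}$;

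(ii) $C_0A_0^kB_0=0$ for $0\le k<L$;

(iii) $R_j:=C_0(\lambda_jI-A_0)^{-1}$ satisfies $R_jB_0=e_j\otimes I_L$ and $\|R_j\|\le L^{O(1)}$.

*Proof.* We construct one channel and then take Kronecker products with $I_L$. Let $J$ be the skew-symmetric tridiagonal $L\times L$ matrix with subdiagonal entries $1/4$. The channel has states $\phi,q\in\mathbb C^L$, with

$$
\dot\phi=(J-\alpha I)\phi+e_1u,\qquad\dot q_k=(i\omega_k-\alpha)q_k+\phi_L/L .
$$

The bounds on $A_0$, $B_0$ and $e^{sA_0}$ follow from this block triangular form. The input needs $L$ applications of $A_0$ to reach $q$, so (ii) holds for any output that depends only on $q$.

The transfer function from $u$ to $q_k$, evaluated at $\lambda_j$, is

$$
\Xi_{kj}=\frac{g_j}{L\,(2\alpha+i\omega_j-i\omega_k)},\qquad g_j=e_L^\top\big((2\alpha+i\omega_j)I-J\big)^{-1}e_1 .
$$

The recurrence for tridiagonal determinants gives

$$
|g_j|=\frac4{|U_L(\cos\varphi)|},\qquad \cos\varphi=2\omega_j-4i\alpha,
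$$

where $U_L(\cos\varphi)=\sum_{k=0}^Le^{i(L-2k)\varphi}$ is the Chebyshev polynomial of the second kind. Taking real parts gives $|\cos\operatorname{Re}\varphi|\le1/2$. Taking imaginary parts then gives $|\operatorname{Im}\varphi|\le5\alpha$. Hence $|g_j|\ge4/((L+1)L^5)$.

The matrix with entries $(2\alpha+i\omega_j-i\omega_k)^{-1}$ is the Gram matrix of the functions $e^{-\lambda_js}$ on $[0,\infty)$. Restricting to $[0,\tau]$ and using Fourier orthogonality bounds it below by $\tau e^{-2\alpha\tau}I\succeq L^{-54}I$.

Thus $\|\Xi^{-1}\|\le L^{O(1)}$, and we take the output $\Xi^{-1}q$. The bound on $R_j$ follows from (i). $\blacksquare$

Let $X\in\mathbb C^{L^2\times L^2}$ have independent standard complex Gaussian entries. Write $X_j$ for its $j$th block of $L$ rows, and $X_{jj}$ for its $j$th diagonal block. Let $\gamma=L^{-c_5}$ for a large absolute constant $c_5$. The plant is

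$$
dv=(A_0v+B_0u)\,ds+dw^v,\qquad y=C_0v,\qquad d\xi_j=(\lambda_j\xi_j+\gamma X_jy)\,ds+dw^j, \tag{9}
$$

where $\xi_j\in\mathbb C^L$ for $1\le j\le L$. Only $X$ is unknown.

By Lemma 1(iii), the variables $\eta_j=\xi_j+\gamma X_jR_jv$ obey

$$
d\eta_j=(\lambda_j\eta_j+\gamma X_{jj}u)\,ds+dw^j+\gamma X_jR_j\,dw^v. \tag{10}
$$

Call $X$ *good* if $\|X\|\le L^3$ and $\|X_{jj}^{-1}\|\le L^2$ for all $j$.

**Lemma 2.** The matrix $X$ is good with probability $1-o(1)$. For good $X$, the plant satisfies Assumptions 1 and 2 with $\kappa=n^{O(1)}$.

*Proof.* We have $\mathbb E\|X\|_F^2=L^4$, so the first condition holds with probability $1-o(1)$.

The squared distance from a column of $X_{jj}$ to the span of its other columns is exponential with mean one. With probability at least $1-1/L$, all $L^2$ such squared distances exceed $L^{-3}$. For each $j$, their reciprocals sum to $\|X_{jj}^{-1}\|_F^2$, which is then at most $L^4$.

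For good $X$, we have $\|A\|\le3/4+\gamma\|X\|\|C_0\|\le1$ on the states in (9). This gives Assumption 1.

Now remove the noise and take any initial state. Put $N=\tau/h$ and $\psi_j=\int_0^he^{-\lambda_js}ds$, so that $|\psi_j|\ge h/2$. For $t<N$, apply

$$
u_t=-\sum_{k=1}^Le^{\lambda_kth}(N\psi_k\gamma X_{kk})^{-1}\eta_k(0),
$$

and apply zero afterwards. Since $\sum_{t<N}e^{(\lambda_k-\lambda_j)th}=N\delta_{jk}$, equation (10) gives $\eta_j(\tau)=0$ for all $j$.

Because $e^{\alpha\tau}\le L^{27}$, all signals on $[0,\tau]$ are at most $L^{O(1)}\|x(0)\|$. Afterwards $\xi_j=-\gamma X_jR_jv$, and $v$ decays as in Lemma 1(i). The total cost is at most $L^{O(1)}\|x(0)\|^2$, which gives Assumption 2. $\blacksquare$

### C.2 A query lower bound

**Lemma 3.** There is an absolute $c_0\in(0,1]$ such that the following holds for large $L$. Fix nonzero vectors $\beta_1,\dots,\beta_L\in\mathbb C^L$. Suppose a procedure adaptively evaluates $X$ on at most $c_0L^2/\ln L$ vectors and then outputs $a_1,\dots,a_L$. Then

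$$
\mathbb P\big[\|X_{jj}a_j+\beta_j\|\le\tfrac12\|\beta_j\|\ \text{ for all }j\big]\le\tfrac1{10}.
$$

*Proof.* Append the $L$ queries $e_j\otimes a_j$. After orthogonalizing and padding, there are exactly $q=\lfloor2c_0L^2/\ln L\rfloor$ orthonormal queries. By rotation invariance, each answer is a standard complex Gaussian vector independent of the past.

Fix $j$. Let $y_i,g_i\in\mathbb C^L$ be the $j$th blocks of the $i$th query and answer, and put

$$
M_i=\sum_{l\le i}g_ly_l^*,\qquad S_i=\sum_{l\le i}y_ly_l^*\preceq I .
$$

The matrix $M_i$ is the conditional mean of $X_{jj}$ after $i$ answers. Since $e_j\otimes a_j$ lies in the span of the queries,

$$S_qa_j=a_j,\qquad M_qa_j=X_{jj}a_j .$$

Put $r=2q/L$, and let $\iota$ be the last index with $\mathrm{Tr}\,S_\iota\le r$. This is a stopping time, because each query is determined by the earlier answers. The traces of $S_q$ sum over $j$ to $q$. Hence $\iota=q$ for at least half of the indices $j$.

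Each of the following events fails with probability at most $1/100$:

1. $\max_i\|M_i\|\le300\sqrt L$, by Doob's inequality and $\mathbb E\|X_{jj}\|\le3\sqrt L$.
2. $\max_{i\le\iota}\|M_i\|_F^2\le100Lr$, by Doob's inequality and $\mathbb E\|M_\iota\|_F^2\le Lr$.
3. $\|\beta_j^*M_\iota\|^2\le100r\|\beta_j\|^2$, by Markov's inequality.
4. $\min_i\|g_i\|^2\ge L/2$, by the chi-squared tail bound.

Consider $\mathcal N=\sum_{i\le\iota}M_{i-1}^*g_iy_i^*$. It is a Gaussian series with predictable coefficients. Its two variance matrices are

$$
\sum_{i\le\iota}\|y_i\|^2M_{i-1}^*M_{i-1}\qquad\text{and}\qquad\sum_{i\le\iota}\|M_{i-1}\|_F^2\,y_iy_i^* .
$$

On events 1 and 2, both have norm $O(Lr)$. By Proposition 2, the probability that these events hold and $\|\mathcal N\|>L/8$ is at most $2L\exp(-\Omega(L/r))$. Since $r\le4c_0L/\ln L$, this is below $1/100$ for small $c_0$.

Call $j$ *typical* if events 1–4 hold and $\|\mathcal N\|\le L/8$. Each $j$ is typical with probability at least $19/20$. If $j$ is typical and $\iota=q$, then

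$$
M_q^*M_q=\mathcal N+\mathcal N^*+\sum_i\|g_i\|^2y_iy_i^*\succeq\tfrac L2S_q-\tfrac L4I .
$$

Thus $f=X_{jj}a_j$ satisfies $\|f\|^2\ge L\|a_j\|^2/4$. For large $L$, event 3 then gives $|\beta_j^*f|\le\frac12\|\beta_j\|\|f\|$. Therefore

$$
\|f+\beta_j\|^2\ge\|f\|^2-\|f\|\|\beta_j\|+\|\beta_j\|^2\ge\tfrac34\|\beta_j\|^2 .
$$

Success thus requires at least half of the indices to be atypical. By Markov's inequality, this has probability at most $1/10$. $\blacksquare$

### C.3 From control to queries

Put $k_0=\lfloor c_0L/(2\ln L)\rfloor$, $s_i=iL/8$ and $\bar s=s_{k_0}$. Then $\bar s\le n-1$ and $c_0L/32\le\alpha\bar s\le L$. Let $\mathcal L$ be the event

$$h\sum_{t:\,th\le\bar s}\|z_t\|^2\le e^{\alpha\bar s}.$$

Modify the controller so that it switches permanently to zero just before $h\sum_t\|u_t\|^2$ would exceed $e^L$. This cannot decrease the probability of $\mathcal L$. It ensures that $\int_0^{\bar s}\|u\|\,ds\le\sqrt{\bar s}\,e^{L/2}$.

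**A surrogate plant.** For $s\in[s_i,s_{i+1})$, define

$$
\tilde y(s)=\sum_{k<L}\frac{(s-s_i)^k}{k!}\,C_0A_0^kv(s_i).
$$

Put $\mathcal R(s)=\sum_{k\ge L}s^kA_0^k/k!$. For $0\le s\le L/8$, we have $\|\mathcal R(s)\|\le2(e/8)^L\le2e^{-L}$. By Lemma 1(ii),

$$
y(s)-\tilde y(s)=C_0\mathcal R(s-s_i)v(s_i)+\int_{s_i}^sC_0\mathcal R(s-r)B_0u(r)\,dr+\int_{s_i}^sC_0e^{(s-r)A_0}\,dw^v(r).
$$

The input contributes at most $L^{O(1)}e^{L/2}$ to $v(s_i)$, and the noise contributes a term with polynomial second moment. Hence, for every $X$,

$$
\mathbb E\Big[\int_0^{\bar s}\|y-\tilde y\|^2ds\ \Big|\ X\Big]\le L^{O(1)}, \tag{11}
$$

with an exponent independent of $c_5$.

Let $\mathbb P$ be the joint law of $X$, the controller's randomness and the path on $[0,\bar s]$. Let $\tilde{\mathbb P}$ be the same law when $\tilde y$ replaces $y$ in the equations for $\xi_j$ in (9). Both closed loops have unique strong solutions, constructed interval by interval.

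For fixed $X$, the drift difference is bounded by a constant times $1+\sup_{r\le s}\|w^v(r)\|$. Girsanov's theorem therefore applies (Karatzas and Shreve, 1991, Section 3.5). For large $c_5$, it gives

$$
\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})=\frac{\gamma^2}2\,\mathbb E\int_0^{\bar s}\|X(y-\tilde y)\|^2ds\le\gamma^2L^{O(1)}=o(1).
$$

By Pinsker's inequality, the two laws are at total variation distance $o(1)$.

**An event that is unlikely for the surrogate.** Define the following functions of $X$, the input and the path:

$$
a_j=\gamma\int_0^{\bar s}e^{-\lambda_js}u\,ds,\qquad\beta_j=e^{-\lambda_j\bar s}\xi_j(\bar s)-\gamma X_j\int_0^{\bar s}e^{-\lambda_js}\tilde y\,ds .
$$

Let $\mathcal A$ be the event that $\|X_{jj}a_j+\beta_j\|\le1$ for all $j$.

Under $\tilde{\mathbb P}$, we have $\beta_j=\int_0^{\bar s}e^{-\lambda_js}dw^j$. This vector has $2L$ independent real Gaussian coordinates, each of variance at least one. So $\|\beta_j\|\ge2$ for all $j$ with probability $1-o(1)$.

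Condition on all the noise and on the controller's randomness. On $[s_i,s_{i+1}]$, the surrogate uses $X$ only through the $L$ products $XC_0A_0^kv(s_i)$ with $k<L$. The whole closed loop is therefore a procedure with $k_0L\le c_0L^2/\ln L$ queries, whatever the value of $h$. Lemma 3 gives

$$
\mathbb P[\mathcal A]\le\tilde{\mathbb P}[\mathcal A]+o(1)\le\tfrac1{10}+o(1). \tag{12}
$$

**Low cost forces this event.** Under $\mathbb P$, integrating (9) and (10) gives

$$
X_{jj}a_j+\beta_j=e^{-\lambda_j\bar s}\eta_j(\bar s)+\gamma X_j\int_0^{\bar s}e^{-\lambda_js}\big((y-\tilde y)\,ds-R_j\,dw^v\big). \tag{13}
$$

By (11), the second moments of the last term sum over $j$ to $\gamma^2L^{O(1)}=o(1)$.

Suppose $X$ is good and $\mathcal L$ holds. The interval $[\bar s-2,\bar s]$ contains at least $1/h$ sampling instants, so $\|x_t\|^2\le e^{\alpha\bar s}$ at one of them. Since $\|A\|,\|B\|\le1$,

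$$
\|x(\bar s)\|\le20e^{\alpha\bar s/2}+\sup_{s\in[\bar s-2,\bar s]}\Big\|\int_s^{\bar s}e^{(\bar s-r)A}dw(r)\Big\| .
$$

The supremum has second moment $O(n)$, by Doob's inequality. Outside an event of probability $o(1)$, the first term in (13) is therefore at most $L^{O(1)}e^{-\alpha\bar s/2}=o(1)$ for every $j$.

With (12), this gives $\mathbb P[\mathcal L\text{ and }X\text{ good}]\le1/10+o(1)$. By Lemma 2, some good $X$ has $\mathbb P[\mathcal L\mid X]\le1/4$. For that plant, with probability at least $3/4$,

$$
\mathrm{Cost}(\lceil n/h\rceil)\ge e^{\alpha\bar s}\ge e^{c_0L/32}=e^{\Omega(\sqrt n)} .
$$

Its input matrix is known and has $2L\le\sqrt n$ nonzero real columns.

### C.4 The sampling term

Let $h\ge n^{-1/2}$. Take $A=I$, and let $B$ be a uniformly random orthogonal matrix. The feedback $u=-2B^\top x$ multiplies the state by $2-e^h$ at each step, and $|2-e^h|\le1-h/4$. Hence Assumption 2 holds with $\kappa=20$.

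Put $t=\lfloor n/40\rfloor$. Then

$$
x_t=e^{th}(\beta+B\bar u),\qquad\beta=\int_0^{th}e^{-s}dw(s),\qquad\bar u\in\mathrm{span}(u_0,\dots,u_{t-1}).
$$

Condition on the noise and on the controller's randomness. The first $t$ inputs are then adaptive queries to $B$. After orthogonalizing and padding, their answers form a uniformly random orthonormal $t$-frame whose span contains $B\bar u$.

The squared norm of the projection of $\beta$ onto this span has mean $(t/n)\|\beta\|^2$. With probability at least $19/20$, it is at most $\frac12\|\beta\|^2$, and then $\|x_t\|^2\ge\frac12e^{2th}\|\beta\|^2$.

For large $n$ we have $th\ge1$, so $\|\beta\|^2\ge n/4$ with probability $1-o(1)$. Some fixed $B$ therefore has, with probability at least $3/4$,

$$
\mathrm{Cost}(\lceil n/h\rceil)\ge\tfrac18\,hn\,e^{2th}\ge e^{nh/40}.
$$

This completes the proof of Theorem 3. $\blacksquare$
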